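# Random Walks in Graph Streams: A Third Pass Does Not Help

Claude

*Autonomous unpublished manuscript*

## Abstract

An $L$-step random walk on an $n$-vertex directed graph can be sampled from a stream of edges in space $\widetilde\Theta(nL)$ with one pass and $\widetilde\Theta(n\sqrt L)$ with two. For three passes the known lower bound is $\widetilde\Omega(nL^{1/3})$. Chen et al. (2021) asked whether it can be attained, or whether any exponent below $1/2$ is possible.

We prove that three passes require $\widetilde\Omega(n\sqrt L)$ space for $L\le n$, which is tight. We also prove that asking only for the last vertex of the walk saves at most logarithmic factors with one or two passes. Treating each pass as a non-reactive experiment yields an optimal $\widetilde O(nL^{1/p})$-space algorithm with $p$ passes for graphs on which the walk quickly forgets its start.

## 1 Introduction

Random walks underlie many methods for ranking and clustering the vertices of a network. When the network does not fit in memory, its edges are read as a stream. The relevant resources are then the memory and the number of passes.

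With one pass, an algorithm can store $L$ random out-neighbors of every vertex, and on directed graphs this is essentially optimal (Jin, 2019). With two passes, it can first identify the vertices that the walk revisits and then spend its memory on them. Chen et al. (2021a) showed that this reduces the space to $\widetilde O(n\sqrt L)$. They also proved a lower bound of $\widetilde\Omega(nL^{1/p})$ for every constant number $p$ of passes.

These results suggest that each further pass lowers the exponent. Chen et al. (2021a, Section 1.3) call the case of more than two passes their most significant open question. They ask specifically:

1. Do three passes allow space $\widetilde O(nL^{1/3})$, or at least $O(nL^{1/2-\varepsilon})$ for some $\varepsilon>0$?
2. Can two passes use less space if only the last vertex of the walk is required?

Jin (2019) asks the second question for one pass. We answer all of these questions in the negative.

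**Passes as non-reactive experiments.** Our algorithm uses an idea from reinforcement learning. Zhang and Zanette (2023) use an offline dataset to design one further batch of data collection, which cannot react to what it observes. Their design is computed on a *sparsified* model, where poorly observed transitions lead to an absorbing state. On the remaining part, moderate counts predict visit frequencies up to constant factors, and that is enough to plan a much larger experiment.

A streaming algorithm faces a similar problem, since it must decide what to retain about an edge before knowing whether the walk needs it. We use the idea for the upper bound. If a short walk is representative of a long one, its counts design the next pass, and the exponent $1/p$ is attainable. For the lower bound, we construct graphs that one pass cannot distinguish from sparsified versions in which the walk is trapped next to its start. The second pass is then designed for the wrong graph, and the third cannot make up for it.

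**Contributions.**

- We prove that three passes require $\Omega(n\sqrt L/\log^{3/2}n)$ bits. For $L=n$, this raises the lower bound from $\widetilde\Omega(n^{4/3})$ to the optimal $\widetilde\Omega(n^{3/2})$.
- We determine the space needed to sample the last vertex with one or two passes, up to logarithmic factors. The two-pass lower bound also applies to estimating a single personalized PageRank value.
- We show that $\widetilde\Theta(nL^{1/p})$ is the correct bound for every constant $p$ on graphs of bounded span. This class contains the hard instances of Chen et al. (2021a).

## 2 Related Work

**Random walks in streams.** Das Sarma et al. (2011) gave an algorithm with near-linear space and $\widetilde O(\sqrt L)$ passes. Kallaugher et al. (2022) study randomly ordered streams, and Efremenko et al. (2026) give one-pass bounds in terms of the minimum out-degree.

The closest works are Jin (2019) and Chen et al. (2021a), and our construction borrows from both. Jin's lower bound makes the walk return repeatedly to one vertex. The lower bound of Chen et al. for algorithms that do not know the start uses many small dense components, one of which is exposed by the walk. Our task is to keep the identity of that component hidden for two full passes, although the start is known and the walk is short.

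**Design of experiments.** From Zhang and Zanette (2023) we take the design of a batch from counts above a threshold. The absorbing sparsified model that they use inside an algorithm resembles a hybrid in our lower bound. We do not invoke their theorems. Sample budgets estimated from earlier walks also appear in the parallel algorithms of Łącki et al. (2020) and Kapralov et al. (2021), and our algorithm is close to the latter.

**Multi-pass lower bounds.** Hiding an index behind further layers of a graph is central to reachability lower bounds (Guruswami and Onak, 2016; Assadi and Raz, 2020; Chen et al., 2021b). There a path only has to exist, while here a short random walk has to find it.

Our locks are a form of set intersection with a hidden common element (Assadi et al., 2019). We analyze them by an information argument in the style of Bar-Yossef et al. (2004). Our relays use the idea of the streaming XOR lemma of Assadi and N (2021). We prove the versions that we need.

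## 3 Setup

We write $[m]=\{1,\dots,m\}$. Logarithms and entropies are in base two, except for $\ln$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$. We write $U\approx_\varepsilon U'$ if the laws of $U$ and $U'$ are within total variation distance $\varepsilon$. This relation is preserved when the same randomized map is applied to both sides.

**Graph streams.** The input is a directed graph on $n$ vertices with a known start $v_0$. There are no parallel edges, and every vertex has an outgoing edge. The random walk $(v_0,\dots,v_L)$ moves to a uniform out-neighbor at each step.

A $p$-pass algorithm reads the edges $p$ times in the same adversarial order and keeps $S\ge1$ bits of memory. Our lower bounds allow unlimited computation and free access to a random string.

The algorithm *samples the walk with error $\delta$* if, on every input, its output is within total variation distance $\delta$ of the walk. It may write the walk on a write-only tape at any time. Sampling the *last vertex* is defined in the same way for $v_L$, which is reported after the final pass.

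**Span.** Let $N_\ell(v)$ count the visits to $v$ at times $0,\dots,\ell-1$, and let $\mathbb E_w$ refer to the walk started at $w$. For $\tau\ge1$, the graph has *span at most $\tau$* if
$$|\mathbb E_wN_\ell(v)-\mathbb E_{w'}N_\ell(v)|\le\tau$$
for all $\ell$, all $v$, and all $w,w'$ reachable from $v_0$.

For example, suppose that $v_0$ is hit from every such $w$ in expected time at most $h$, where $h\ge1$. The walk from $w$ is then a delayed copy of the walk from $v_0$, so the span is at most $2h$.

### 3.1 Interaction protocol

The following protocol alternates between designing an experiment and running it.

> **Algorithm 1: Design of experiments in a graph stream**
>
> **Input:** length $L$, number of passes $p$, threshold $\Phi$.
>
> Set $K=\lceil L^{1/p}\rceil$ and $N(v)=\mathbb 1\{v=v_0\}$. For $i=1,\dots,p$:
>
> 1. *Design phase:* set the budget $b(v)=\lceil12K(N(v)+\Phi)\rceil$ for every $v$.
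> 2. *Collection phase:* in one pass, draw $b(v)$ independent out-neighbors of every $v$ by reservoir sampling.
> 3. *Simulation phase:* run a walk of $\ell_i=\min\{K^i,L\}$ steps from $v_0$, using each new sample at most once. Fail if a budget runs out. Replace $N$ by the counts $N_{\ell_i}$ of this walk.
>
> **Output:** the last walk.

Our lower bounds hold for all streaming algorithms, whether or not they follow this protocol.

## 4 Construction: hiding the right experiment

We first explain informally when a design can fail. We then define the basic component and its sparsified version, and assemble the hard graph.

### 4.1 Intuition

When the span is small, a count $N(v)$ above $\Phi=\widetilde\Theta(\tau)$ predicts the visit frequency of $v$ up to a constant factor. Each pass of Algorithm 1 then lengthens the walk by a factor $K$. A harder graph must lead the walk to places about which the earlier data say nothing.

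Let $D\approx\sqrt L$, and suppose that the memory is much smaller than $nD$. Consider a vertex $r$ with about $D$ out-neighbors. All but one of them send the walk back to $r$, and the remaining one is an exit. A pass can catch the exit edge in two ways:

- If it knows $r$, it stores all edges of $r$.
- If it knows which vertices are exits, it stores one edge into an exit for every vertex.

We hide both facts behind components that the walk crosses in $\widetilde O(D)$ steps but that one pass cannot resolve. The walk crosses one component before each visit to $r$ and one after it. These two costs add, so all $D$ attempts together take only $\widetilde O(D^2)$ steps.

The second pass resolves these components, but only after the edges of $r$ have gone by. The third pass finds the exit edge. By then it has already passed the dense block to which the exit leads, and the walk exposes a constant fraction of that block.

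### 4.2 Locks and sparsified locks

A *table* $X$ assigns a symbol $X(i,y)$ to every row $i$ and position $y$. Its *table graph* has a vertex for each row, and a *column* vertex $(y,a)$ for each position $y$ and symbol $a$. Its edges are $i\to(y,X(i,y))$. Each column will receive exactly one outgoing edge, as part of the *wiring*.

**Definition 4.1 (Lock).** An $(M,D,q)$-lock consists of the following.

- A uniformly random table $X$ with rows $[M]$, positions $[D]\times\{0,1\}$ and symbols $\mathbb Z_q$.
- An independent uniform *secret* $\sigma=(y^*,a^*)\in[D]\times(\mathbb Z_q\setminus\{0\})$.
- A *key* $\kappa=(r,t,z)$. Here $r\in[M]$ and $t\in\{0,1\}^D$ are uniform and independent of each other and of $(X,\sigma)$, and
$$z_y=X(r,y,t_y)-a^*\mathbb 1\{y=y^*\}.$$

A column $(y,b,a)$ is *open* if $b=t_y$ and $a\ne z_y$, and *closed* otherwise. The *label* of an open column is $(y,a-z_y)$.

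The *sparsified key* is $\kappa^\dagger=(r,t,z^\dagger)$, where $z^\dagger_y=X(r,y,t_y)$.

For any key, the labels are a bijection between open columns and possible secrets. Under $\kappa$, exactly one of the $2D$ out-neighbors of row $r$ is open, and its label is $\sigma$. Under $\kappa^\dagger$, none of them is open. The pair $(X,\kappa^\dagger)$ is independent of $\sigma$.

### 4.3 The hard graph

Fix an even integer $D\ge2$ and integers $q\ge2$ and $k\ge1$. Put
$$W=2Dq,\qquad M=WD.$$
The random graph $G$ consists of $v_0$ and four parts. All random choices are independent unless stated otherwise.

**Outer lock.** This is the table graph of an $(M,D,q)$-lock $(X,\kappa,\sigma)$, with $\kappa=(r,t,z)$. We identify its $W$ columns with $\mathbb Z_W$. Let $J$ be the open column with label $\sigma$.

**Inner lock.** This is the table graph of an $(M,D,W+1)$-lock with table $X'$ and key $\kappa'=(r',t',z')$. It has $DW=M$ possible secrets, which we identify with the rows of the outer lock. *Its secret is $r$.*

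The start $v_0$ has one edge, to row $r'$. Each closed inner column points to $v_0$. Each open inner column points to the outer row given by its label.

**Blocks.** For each $w\in\mathbb Z_W$, block $w$ contains the table graph of a uniform table $Z_w\in\{0,1\}^{D\times D}$ and an entry vertex. The entry points to all $D$ rows, and every column points back to the entry. We write $Z=(Z_w)_w$.

**Relays.** For each stage $j\in[k]$ and each $c\in\mathbb Z_W$ there is a *cell*. It has a uniform table $Y_{j,c}\in\{0,1\}^{D\times D}$ and a uniform pointer $(\rho_{j,c},\pi_{j,c})\in[D]^2$. The cell contains two copies of its table graph, indexed by $e\in\{0,1\}$. To *enter* a copy means to move to its row $\rho_{j,c}$.

Each stage has a uniform shift $h_j\in\mathbb Z_W$, and outer column $w$ owns cell $w+h_j$ of stage $j$. Let $\Theta$ collect all pointers and shifts. Define
$$V_{j,c}=Y_{j,c}(\rho_{j,c},\pi_{j,c}),\qquad P_w=\bigoplus_{j=1}^kV_{j,w+h_j},\qquad f_w=P_w\oplus\mathbb 1\{w\text{ is open under }\kappa\}.$$

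Outer column $w$ enters copy $0$ of its first cell. In copy $e$ of a cell $(j,c)$ owned by $w$, a column $(y,a)$ is wired as follows.

- If $y\ne\pi_{j,c}$, it re-enters the same copy.
- If $y=\pi_{j,c}$ and $j<k$, it enters copy $e\oplus a$ of the next cell of $w$.
- If $y=\pi_{j,c}$ and $j=k$, it points to the entry of block $w$ when $e\oplus a\oplus f_w=1$, and to $v_0$ otherwise.

The number of vertices is
$$1+(M+W)+(M+2D(W+1))+W(3D+1)+6kWD\le17kM.$$
We pad the graph to $n$ vertices with vertices that point to $v_0$.

Call a sequence of vertices *revealing* if it is a walk in $G$ from $v_0$ that uses at least $D^2/2$ distinct table edges of block $J$.

**Lemma 4.2.** A walk from $v_0$ meets no block other than $J$, and it never leaves that block once inside. The random walk enters block $J$ in expected time at most $20kD^2$. Its first $L$ steps are revealing with probability at least $1-23kD^2/L$.

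*Proof.* From $v_0$, an attempt at the inner lock takes three steps. It ends at outer row $r$ with probability $1/(2D)$, and at $v_0$ otherwise. From $r$, the walk moves to a uniform out-neighbor $w$ and enters its relay.

Each stage takes $2D$ steps in expectation and adds $V_{j,w+h_j}$ to the index of the copy. The relay therefore leads to block $w$ exactly when $P_w\oplus f_w=1$, that is, when $w$ is open. The only open out-neighbor of $r$ is $J$.

A round from $v_0$ to the end of a relay has expected length $6D+2+2kD\le10kD$, whichever $w$ is chosen. The expected number of rounds is $2D$, which gives the bound $20kD^2$.

Inside the block, every three steps use one of its $D^2$ table edges, uniformly and independently. Until half of them have been used, each draw is new with probability at least $1/2$. This takes at most $3D^2$ further steps in expectation. Markov's inequality completes the proof. ∎

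### 4.4 The stream and the sparsified graph

The stream has five segments, each listed in a canonical order:

1. the table edges of the blocks, given by $Z$;
2. the table edges of the outer lock, given by $X$;
3. the table edges of the inner lock, given by $X'$;
4. the table edges of the relays, given by $Y$, one stage after another;
5. all remaining edges, which are determined by $(\kappa',\Theta,f)$.

Put
$$\Gamma=(Z,X,\kappa,\sigma),\qquad T=(X',\kappa',Y,\Theta,f).$$
The *tail* $T$ determines segments 3–5. Its conditional law given $\Gamma$ depends only on $\kappa$.

**Definition 4.3 (Sparsified graph).** The graph $G^\dagger$ is obtained by replacing $T$ with $T^\dagger=(X',\kappa'^\dagger,Y,\Theta,u)$, where $u\in\{0,1\}^W$ is uniform and independent of everything else.

In $G^\dagger$, the start, the row $r'$ and its out-neighbors form an absorbing set. The tail $T^\dagger$ is independent of $\Gamma$.

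## 5 Main Result

**Theorem 5.1.** There are universal constants $c,C>0$ such that the following holds for all $n\ge2$, $\eta\in(0,1]$ and $C\eta^{-3}\log n\le L\le n$.

(a) Every three-pass algorithm that samples the $L$-step walk with error at most $1-\eta$ uses
$$S\ \ge\ c\,\eta^3\,\frac{n\sqrt L}{\log^{3/2}n}$$
bits of memory.

(b) The same bound holds for every two-pass algorithm that samples the last vertex with error at most $1-\eta$.

(c) Every one-pass algorithm that samples the last vertex with error at most $1-\eta$ uses $S\ge c\,\eta^3nL$ bits.

The theorem does not improve the known lower bound for four or more passes. We now compare it with the available algorithms.

**Three passes.** Theorem 1.1 of Chen et al. (2021a) samples the walk with any error $\delta\in(0,1/n)$ in two passes and space $\widetilde O(n\sqrt L\log(1/\delta))$. Together with (a), this shows that the three-pass complexity is $\widetilde\Theta(n\sqrt L)$. The conclusion holds even for error $1-1/\operatorname{polylog}n$.

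**Last vertex.** The same algorithm matches (b), and storing $L$ samples per vertex matches (c). Sampling the last vertex therefore takes space $\widetilde\Theta(nL)$ with one pass and $\widetilde\Theta(n\sqrt L)$ with two.

**Bounded span.** When short walks are representative of long ones, every pass helps. The next statement is proved in Appendix B.

**Theorem 5.2.** Suppose that the graph has span at most $\tau$, and let $L\le n$ and $\delta\in(0,1/2]$. Algorithm 1 with $\Phi=7\tau\ln(2np/\delta)$ samples the walk with error $\delta$ in $p$ passes. It stores $O(n\tau L^{1/p}\log(2np/\delta))$ vertices and counters.

Theorem 1.2 of Chen et al. (2021a) gives a lower bound of $\widetilde\Omega(nL^{1/p})$ for constant $p$ and $L=\lceil n^\beta\rceil$, with constant $\beta\in(0,1]$. On their instances the walk returns to $v_0$ every $p+2$ steps, so the span is $O(p)$. Theorem 5.2 is therefore optimal on this class up to logarithmic factors. It also shows that such instances cannot yield Theorem 5.1(a).

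Finally, the two-pass bound applies to estimation. The personalized PageRank of a vertex $v$, with restart probability $\alpha$, is $\alpha\sum_{i\ge0}(1-\alpha)^i\Pr(v_i=v)$.

**Corollary 5.3.** Let $C\log n\le L\le n$ and $\alpha=1/L$. Suppose that a two-pass algorithm estimates the personalized PageRank of a given vertex within $\pm1/3$, with probability at least $2/3$. Then it uses $\Omega(n\sqrt L/\log^{3/2}n)$ bits.

## 6 Proof

This section proves parts (a) and (b) of Theorem 5.1. Two supporting lemmas, part (c) and Corollary 5.3 are proved in Appendix A.

Until the final step, we consider a deterministic algorithm run on the random graph $G$. Set
$$\gamma=\frac{S}{MD}=\frac{S}{WD^2}.$$
In pass $i$, let $\mathsf A_i$ be the memory after segment 1, $\mathsf B_i$ the memory after segment 2, and $\mathsf C_i$ the memory at the end. The initial memory $\mathsf C_0$ is fixed.

**The first pass sees the sparsified graph.** The first lemma says that a short summary of a table cannot tell the key from its sparsified version.

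**Lemma 6.1.** Let $(X,\kappa,\sigma)$ be an $(M,D,q)$-lock, for any $q\ge2$. If $F$ is a function of $X$ with at most $2^s$ values, then
$$(F,\kappa,\sigma)\approx_{\sqrt{2s/(MD)}}(F,\kappa^\dagger,\sigma).$$

The second says that the relays hide all of the bits $P=(P_w)_w$ at once.

**Lemma 6.2.** Suppose that $\gamma\le1/16$. Start the algorithm in any fixed state at the beginning of segment 4, and let $F$ be its state at the end of that segment. Then
$$(F,\Theta,P)\approx_{W2^{-k}}(F,\Theta,u).$$

Let $\mathsf C_1^\dagger$ be the memory after one pass over $G^\dagger$. It is a function of $(\mathsf B_1,T^\dagger)$.

**Lemma 6.3.** If $\gamma\le1/16$, then $(\Gamma,\mathsf C_1)\approx_{\varepsilon_1}(\Gamma,\mathsf C_1^\dagger)$ with $\varepsilon_1=W2^{-k}+\sqrt{2\gamma}$.

*Proof.* Condition on $(\Gamma,X',\kappa')$. This fixes the memory at the beginning of segment 4 and leaves $(Y,\Theta)$ uniform. The vector $f$ is then $P$ plus a fixed vector. By Lemma 6.2, replacing $f$ with $u$ changes the law of $(\Gamma,\mathsf C_1)$ by at most $W2^{-k}$.

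In the resulting experiment, condition only on $(Z,X)$. The memory $F$ after segment 3 is an $S$-bit function of $X'$. The inner secret $r$ is still uniform and independent of $X'$. Lemma 6.1 gives
$$(F,\kappa',r)\approx_{\sqrt{2\gamma}}(F,\kappa'^\dagger,r).$$
On both sides, generate the rest of $\Gamma$ from $(X,r)$ and fresh $(t,\sigma)$. Then finish the pass from $F$, using the given inner key and fresh $(Y,\Theta,u)$. The right side becomes $(\Gamma,\mathsf C_1^\dagger)$. ∎

**The second pass cannot react to the key.** By Lemma 6.3, the second reading of $X$ is essentially designed without knowledge of $\kappa$. This lets us sparsify the outer lock as well.

**Lemma 6.4.** Let $\varepsilon=W2^{-k}+4\sqrt\gamma$. The law of $(Z,\mathsf C_1,\mathsf C_2,\kappa,\sigma)$ is within $\varepsilon$ of a law under which $\sigma$ is uniform and independent of the other four variables. Consequently, for every set $\mathcal K\subseteq\mathbb Z_W$ determined by $(Z,\mathsf C_1,\mathsf C_2)$,
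$$\Pr(J\in\mathcal K)\le2\varepsilon+\frac{4\,\mathbb E|\mathcal K|}{W}.\tag{6.1}$$

*Proof.* We may assume that $\gamma\le1/16$, since otherwise $\varepsilon>1$.

The state $\mathsf B_1$ is a function of $(Z,X)$, and $\mathsf B_2$ is a function of $(\mathsf C_1,Z,X)$. Let $\mathsf B_2^\dagger$ be the latter function evaluated at $(\mathsf C_1^\dagger,Z,X)$, and write
$$U=(Z,\mathsf B_1,\mathsf C_1,\mathsf B_2),\qquad U^\dagger=(Z,\mathsf B_1,\mathsf C_1^\dagger,\mathsf B_2^\dagger).$$
We claim that
$$(U,\kappa,\sigma)\ \approx_{\varepsilon_1}\ (U^\dagger,\kappa,\sigma)\ \approx_{2\sqrt\gamma}\ (U^\dagger,\kappa^\dagger,\sigma).\tag{6.2}$$
The first relation follows from Lemma 6.3. For the second, condition on $(Z,T^\dagger)$, which is independent of the outer lock. Then $U^\dagger$ is determined by $(\mathsf B_1,\mathsf B_2^\dagger)$, a function of $X$ with at most $2^{2S}$ values. Lemma 6.1 applies with $s=2S$.

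In the last triple of (6.2), $\sigma$ is uniform and independent of the other variables. It remains to generate $\mathsf C_2$ without using $\sigma$.

The law of $T$ given $\Gamma$ depends only on $\kappa$. Moreover, $\mathsf C_1$ is a function of $(\mathsf B_1,T)$, and $\Gamma$ determines $\mathsf B_1$. Hence the law of $T$ given $(\Gamma,\mathsf C_1)$ depends only on $(\kappa,\mathsf B_1,\mathsf C_1)$. Since $\mathsf C_2$ is a function of $(\mathsf B_2,T)$, its law given $(U,\kappa,\sigma)$ is a kernel that depends only on $(U,\kappa)$.

Define this kernel arbitrarily on values of probability zero, and apply it to both ends of (6.2). As $\varepsilon_1+2\sqrt\gamma\le\varepsilon$, the first claim follows.

For a fixed key, $J$ is an injective function of $\sigma$, which has $D(q-1)\ge W/4$ possible values. Under the comparison law, the probability of $J\in\mathcal K$ is therefore at most the expectation of $\min\{1,4|\mathcal K|/W\}$. Returning to the true law changes this probability and this expectation by at most $\varepsilon$ each. This proves (6.1). ∎

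**The third pass misses the block.** We now separate the blocks into known and unknown ones, using a threshold on the information collected about them.

**Lemma 6.5.** A three-pass algorithm outputs a revealing sequence with probability at most
$$30\sqrt\gamma+2W2^{-k}+\frac4W+\frac2{D^2}.$$

*Proof.* Let
$$\Pi=(\mathsf A_1,\mathsf C_1,\mathsf A_2,\mathsf C_2,\mathsf A_3),\qquad R=(X,\kappa,\sigma,T).$$
Each $\mathsf A_i$ is a function of $(\mathsf C_{i-1},Z)$, and each $\mathsf C_i$ is a function of $(\mathsf A_i,R)$. Every event $\{\Pi=\xi\}$ is thus the intersection of a condition on $Z$ and a condition on $R$. Since $Z$ and $R$ are independent, they remain independent given $\Pi$.

Define $d_w(\xi)=D^2-H(Z_w\mid\Pi=\xi)\ge0$. By subadditivity of entropy,
$$\mathbb E\sum_wd_w(\Pi)\le I(Z;\Pi)\le5S.$$
Call block $w$ *known* if $d_w(\Pi)\ge\sqrt\gamma D^2$. The expected number of known blocks is at most $5\sqrt\gamma\,W$.

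Let $\mathcal K$ consist of the known blocks, with one possible addition. If the algorithm outputs a block vertex while reading segment 1 in some pass, add the block of the first such vertex. The set $\mathcal K$ is determined by $(Z,\mathsf C_1,\mathsf C_2)$, so (6.1) gives
$$\Pr(J\in\mathcal K)\le2W2^{-k}+28\sqrt\gamma+\frac4W.\tag{6.3}$$

Let $Q$ be the sequence of block vertices that are output outside segment 1. Both $Q$ and $J$ are determined by $(\Pi,R)$.

Suppose that the output is revealing and $J\notin\mathcal K$. By Lemma 4.2, all its block vertices lie in block $J$, so none of them was written during segment 1. Hence $Q$ is the whole part of the walk inside block $J$. In particular, $Q$ correctly specifies at least $D^2/2$ entries of $Z_J$.

Fix a value of $(\Pi,R)$ for which $J$ is not known. Let $\theta$ be the conditional probability that $Q$ specifies at least $D^2/2$ entries of $Z_J$, all correctly. This event confines $Z_J$ to a fixed set of at most $2^{D^2/2}$ tables. By the conditional independence above, the conditional entropy of $Z_J$ is $D^2-d_J(\Pi)$. Therefore
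$$D^2-d_J(\Pi)\le1+\theta\frac{D^2}2+(1-\theta)D^2,$$
which gives $\theta\le2\sqrt\gamma+2/D^2$. Adding this to (6.3) proves the lemma. ∎

**Choice of parameters.** Let $k=\lceil2\log n\rceil$, and let $D$ be the largest even integer with $68kD^2\le\eta L$. For a sufficiently large constant $C$,
$$D^2\ge\frac{\eta L}{272k}\qquad\text{and}\qquad D\ge\frac{20}\eta.$$
Let $q=\lfloor n/(34kD^2)\rfloor$. Since $L\le n$, we have $q\ge2$. The graph fits in $n$ vertices because $17kM=34kD^2q\le n$. Also $q\ge n/(68kD^2)$, so
$$MD=2qD^3\ge\frac{nD}{34k}.\tag{6.4}$$
Using $W2^{-k}\le1/n$ and $W\ge4D$, the last three terms in Lemma 6.5 sum to at most $5/D\le\eta/4$.

For part (a), Lemma 4.2 shows that on every possible $G$ the true walk is revealing with probability at least $1-\eta/2$. An algorithm with error at most $1-\eta$ thus outputs a revealing sequence with probability at least $\eta/2$. By averaging, we can fix its random string so that this remains true over the choice of $G$.

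Lemma 6.5 now gives $30\sqrt\gamma\ge\eta/4$. By (6.4),
$$S=\gamma MD\ \ge\ \frac{\eta^2}{120^2}\cdot\frac{nD}{34k}\ \ge\ c\,\eta^3\frac{n\sqrt L}{\log^{3/2}n}.$$

For part (b), a revealing walk ends in block $J$. After fixing the random string, the reported vertex therefore lies in block $J$ with probability at least $\eta/2$. That vertex is a function of $\mathsf C_2$. Apply (6.1) with $\mathcal K$ consisting of the block that contains it, if there is one. This gives $\eta/2\le8\sqrt\gamma+\eta/4$, and the bound follows in the same way. ∎

## Appendix A: Omitted proofs for the lower bounds

### A.1 One selected entry stays hidden

Lemmas 6.1 and 6.2 both rest on the following statement.

**Lemma A.1.** Let $X$ be a uniform array over a finite alphabet, indexed by $\mathcal C\times\mathcal I$ with $|\mathcal I|\ge2$. Let $F$ be a function of $X$ with at most $2^s$ values. Choose indices $i=(i_c)_{c\in\mathcal C}$ uniformly from $\mathcal I$, independently of each other and of $X$. Put $V_c=X(c,i_c)$ and $V_{-c}=(V_{c'})_{c'\ne c}$.

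Let $\Delta_c$ be the total variation distance between the uniform law and the conditional law of $V_c$ given $(F,i,V_{-c})$. Then
$$\frac1{|\mathcal C|}\sum_c\mathbb E\Delta_c\le\sqrt{\frac{s}{2|\mathcal C|(|\mathcal I|-1)}}.$$

*Proof.* First fix $i$. The unselected entries are independent given $V$, so
$$\sum_c\sum_{j\ne i_c}I(X(c,j);F\mid V)\le H(F)\le s.$$
For $j\ne i_c$, the entries $X(c,j)$ and $V_c$ are independent given $V_{-c}$. Hence
$$I(X(c,j);F\mid V_{-c})\le I(X(c,j);F,V_c\mid V_{-c})=I(X(c,j);F\mid V).$$
The leftmost quantity does not depend on $i_c$.

Now average over $i$. Each $j$ differs from $i_c$ with probability $1-1/|\mathcal I|$, so we obtain
$$(|\mathcal I|-1)\sum_cI(V_c;F\mid i,V_{-c})\le s.$$
Given $(i,V_{-c})$, the entry $V_c$ is uniform. The mutual information in this sum is therefore the expected divergence from uniform of the conditional law that defines $\Delta_c$. Pinsker's and Jensen's inequalities give the claim. ∎

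### A.2 Proof of Lemma 6.1

Apply Lemma A.1 with $\mathcal C=[M]\times[D]$ and $\mathcal I=\{0,1\}$. Generate the vector $t$ of the key by setting $t_y=i_{(r,y)}$, which gives it the correct law. The element $c^*=(r,y^*)$ is uniform in $\mathcal C$ and independent of $(X,i)$.

Let $V^\circ$ be $V$ with its entry at $c^*$ replaced by a fresh uniform symbol. With $\Delta=\sqrt{s/(2MD)}$, Lemma A.1 gives
$$(F,i,c^*,a^*,V)\approx_\Delta(F,i,c^*,a^*,V^\circ).$$
Subtracting $a^*$ from the entry at $c^*$ does not change the law on the right. By the triangle inequality,
$$(F,i,c^*,a^*,V-a^*\mathbb 1_{c^*})\approx_{2\Delta}(F,i,c^*,a^*,V).$$
Restricting the arrays to row $r$ turns the left side into $(F,\kappa,\sigma)$ and the right side into $(F,\kappa^\dagger,\sigma)$. ∎

### A.3 Proof of Lemma 6.2

Let $F_0$ be the fixed initial state and $F_j$ the state after stage $j$, so that $F=F_k$. Fix $w$. Let $O_j$ consist of $F_j$, the pointers and shift of stage $j$, and the bits $V_{j,c}$ for $c\ne w+h_j$. Put $O=(O_1,\dots,O_k)$ and $x_j=V_{j,w+h_j}$.

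The stages use independent randomness, so the joint probabilities factor as
$$\Pr(O,x_1,\dots,x_k)=\prod_{j=1}^k\Pr(O_j,x_j\mid F_{j-1}).$$
The bits $x_j$ are therefore independent given $O$, and the conditional law of $x_j$ depends only on $(F_{j-1},O_j)$. Let
$$\beta_j=\big|\mathbb E[(-1)^{x_j}\mid F_{j-1},O_j]\big|.$$

Given $O_1,\dots,O_{j-1}$, the state $F_j$ is an $S$-bit function of the tables of stage $j$. The cell $w+h_j$ is uniform and independent of those tables and their pointers. Lemma A.1, with $|\mathcal C|=W$ and $|\mathcal I|=D^2$, yields
$$\mathbb E[\beta_j\mid O_1,\dots,O_{j-1}]\le2\sqrt{\frac S{2W(D^2-1)}}\le2\sqrt\gamma\le\frac12.$$
It follows that
$$\mathbb E\big|\mathbb E[(-1)^{P_w}\mid O]\big|=\mathbb E\prod_j\beta_j\le2^{-k},$$
and hence $(O,P_w)\approx_{2^{-k}}(O,u_w)$.

The variable $O$ determines $F$, $\Theta$ and every $P_{w'}$ with $w'\ne w$. We can thus replace the bits $P_w$ by the bits $u_w$ one at a time, at a cost of at most $2^{-k}$ each. ∎

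### A.4 Proof of Theorem 5.1(c)

Use a single $(M,D,2)$-lock with $M=\lfloor n/2\rfloor$ and $D=\lfloor\eta L/12\rfloor$. For large $C$ we have $D\ge4/\eta$.

The start points to row $r$, and closed columns point to the start. There is one sink with a self-loop for each of the $D$ possible secrets. Each open column points to the sink of its label. This uses $1+M+5D\le n$ vertices, and we pad as before. The table edges come first in the stream, followed by the wiring, which is determined by $\kappa$.

The walk reaches sink $\sigma$ in expected time $6D$, so $v_L$ is that sink with probability at least $1-\eta/2$. After fixing the random string, the algorithm reports $\sigma$ with probability at least $\eta/2$.

Its answer is a function of $\kappa$ and of its memory after the table. By Lemma 6.1, the answer equals $\sigma$ with probability at most $\sqrt{2S/(MD)}+1/D$. Hence $S\ge\eta^2MD/32\ge c\,\eta^3nL$. ∎

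### A.5 Proof of Corollary 5.3

Take the parameters of Section 6 with $\eta=1$. Replace the blocks by two sinks $s_0,s_1$ with self-loops. Redirect each edge into block $w=(y,b,a)$ to $s_{y\bmod2}$. Segment 1 is now empty, and segment 5 is still determined by $(\kappa',\Theta,f)$. The first claim of Lemma 6.4 therefore holds with the same proof.

By Lemma 4.2, the walk reaches $s_{y^*\bmod2}$ at a time $t_*$ with $\mathbb Et_*\le20kD^2\le20L/68$. The personalized PageRank of this sink is
$$\mathbb E(1-\alpha)^{t_*}\ge1-\alpha\,\mathbb Et_*>\frac23.$$
The other sink is unreachable and has value zero.

An estimate for $s_1$ thus determines the parity of $y^*$ with probability at least $2/3$. Since $D$ is even, this parity is uniform. After fixing the random string, Lemma 6.4 bounds the success probability by $1/2+1/n+4\sqrt\gamma$. Hence $\gamma=\Omega(1)$, and (6.4) gives the result. ∎

## Appendix B: Proof of Theorem 5.2

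The next lemma shows that counts from one walk, raised by the threshold, bound the needs of a walk that is $K$ times longer.

**Lemma B.1.** Suppose that the span is at most $\tau$. Fix a vertex $v$, integers $\ell,K\ge1$ and a real $\Lambda\ge1$. Let $N=N_\ell(v)$ and $N'=N_{K\ell}(v)$ be computed on two independent walks from $v_0$. With probability at least $1-2e^{-\Lambda}$,
$$N'\le12K(N+7\tau\Lambda).$$

*Proof.* We omit $v$ from the notation, and $w$ ranges over the vertices reachable from $v_0$.

Let $m$ be the least integer in $[K\ell]$ with $\min_w\mathbb E_wN_m\ge\tau$. If there is none, let $m=K\ell+1$. In both cases $\min_w\mathbb E_wN_{m-1}<\tau$. The span condition then gives $\max_w\mathbb E_wN_m\le2\tau+1\le3\tau$.

Order the visit times and apply the Markov property, as in Kac's moment formula. For every integer $a\ge1$, this gives
$$\mathbb E_wN_m^a\le a!\sum_{0\le t_1\le\dots\le t_a<m}\Pr\nolimits_w(v_{t_1}=\dots=v_{t_a}=v)\le a!\,(3\tau)^{a-1}\,\mathbb E_wN_m.$$
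Put $\lambda=1/(6\tau)$. Summing the exponential series shows that $\mathbb E_we^{\lambda N_m}\le2$. If $m\le K\ell$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ also gives
$$\mathbb E_we^{-\lambda N_m}\le1-\frac\lambda2\mathbb E_wN_m\le e^{-1/12}.$$

Let $j=\lfloor\ell/m\rfloor$, which is zero if $m>K\ell$. The first walk contains $j$ disjoint intervals of length $m$, and the second is covered by $K(j+1)$ such intervals. By the Markov property,
$$\mathbb Ee^{-\lambda N}\le e^{-j/12},\qquad\mathbb Ee^{\lambda N'}\le2^{K(j+1)}.$$
By Markov's inequality, with probability at least $1-2e^{-\Lambda}$ we have both $j\le12(\lambda N+\Lambda)$ and $\lambda N'\le K(j+1)+\Lambda$. Together these give
$$N'\le12KN+72K\tau\Lambda+6K\tau+6\tau\Lambda\le12K(N+7\tau\Lambda).\qquad∎$$

To prove the theorem, couple Algorithm 1 with a version that has unlimited budgets. That version produces independent exact walks of lengths $\ell_1,\dots,\ell_p=L$. The initial counts are those of a walk with $\ell_0=1$, and $\ell_i\le K\ell_{i-1}$ for every $i$.

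The two versions agree unless some walk exceeds its budget. Apply Lemma B.1 with $\Lambda=\ln(2np/\delta)$ to every vertex and every pass. The probability that any budget is exceeded is at most $2np\,e^{-\Lambda}=\delta$.

Finally, $\sum_vN(v)\le L\le n$. The number of samples stored in any pass is therefore at most
$$12K(L+n\Phi)+n=O\big(n\tau L^{1/p}\log(2np/\delta)\big).\qquad∎$$
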